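\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Entropy of symbolic sequences with weak long-range correlations: a two-component law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to leading order, the largest entropy of a stationary symbolic sequence with given letter frequencies and a given weak pair correlation function. Weakness means only that the logarithmic integral $D$ of the spectrum is small. The correlations need not be summable, and the spectrum may have arbitrarily high peaks and deep dips. Every such correlation function is realized exactly by a stationary, not necessarily ergodic, sequence. The entropy loss equals, up to $O(D^{15/14})$, the least cost of dividing the spectrum between fluctuations of the letter composition and a Gaussian background. For small $D$ the Gaussian formula alone is asymptotically correct as long as the spectrum stays below an explicit level. This level is sharp, and it is infinite only for two equiprobable letters. For weak perturbations of an arbitrary Markov chain with positive transition probabilities, we prove exact realizability and find the loss up to constant factors.
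\end{abstract}

\maketitle

\section{Introduction}

Written texts, nucleotide sequences and coarse-grained trajectories are strings over a finite alphabet in which distant symbols are correlated. The entropy per symbol tells how far such a string can be compressed. Its direct estimation requires word counts, and a sample of length $M$ supplies them only for words of length about $\ln M$. Pair correlations can be measured at far larger distances. One would therefore like to know how much entropy they remove.

Melnik and Usatenko \cite{MU,MUbin} studied this question for additive Markov chains, whose conditional probabilities are linear in the preceding symbols. Expanding to second order in the symbolic correlation function $C_{\alpha\beta}(r)$, they found, in natural units,
\begin{equation}\label{quad}
h\simeq h_0-\frac12\sum_{r\ge1}\sum_{\alpha,\beta}\frac{C_{\alpha\beta}^2(r)}{p_\alpha p_\beta}.
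\end{equation}
Here $h_0$ is the entropy of independent letters with frequencies $p_\alpha$. They suggested that the result holds beyond their model, and proposed as a next step to combine strong short-range with weak long-range correlations.

Pair correlations do not fix the entropy, since even a deterministic sequence can be uncorrelated. The model-free quantity is the \emph{largest} entropy compatible with them. For real-valued sequences it is attained by a Gaussian process and is given by the logarithmic integral of the spectrum \cite{Cover}. The same expression appears for spins when one sums the ring diagrams of the small-correlation expansion \cite{SM}. The corresponding free energy has been established for orthogonally invariant and certain delocalized couplings of small operator norm \cite{Fan}.

For symbolic sequences with long memory there are two obstacles. The first is existence. If the memory function is not summable, the ``probabilities'' of an additive chain can leave the interval $[0,1]$. The usual generation methods need a summable filter or leave a white-noise floor \cite{IKMU,Apost}, and some restriction is unavoidable, because a gap in the spectrum forces periodicity \cite{BSW}. The second obstacle is that a weak average correlation may come from rare patches of very unusual composition, which no expansion about independent letters detects.

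Here we overcome both obstacles under one assumption: the best linear predictor explains only a small part of the variance of a symbol. The upper bound on the entropy uses weak noisy observations, an idea from stochastic localization \cite{Eldan,EAM}. The matching sequences are additive chains, steered slightly so that their probabilities never overflow. The steering builds on the proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL} and its simplification by Karingula and Lovett \cite{KL}.

The paper is arranged as follows. Section~\ref{main} states and proves the entropy formula. In Sec.~\ref{disc} we find when it reduces to the Gaussian expression and to Eq.~\eqref{quad}. Section~\ref{markov} treats strong short-range correlations, and Sec.~\ref{appl} gives examples. The steering argument is in the appendices.

\section{Entropy of weakly correlated symbolic sequences}\label{main}

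Let $A$ be an alphabet of $m\ge2$ letters with frequencies $p_\alpha>0$, and put $d=m-1$. Choose vectors $\xi_\alpha\in\mathbb R^d$ with
\[
\sum_\alpha p_\alpha\xi_\alpha=0,\qquad \sum_\alpha p_\alpha\xi_\alpha\xi_\alpha^T=I .
\]
Their convex hull is a simplex $\Delta$. Each $u\in\Delta$ is the mean of $\xi$ under a unique law on $A$, namely $q_u(\alpha)=p_\alpha(1+u\cdot\xi_\alpha)$. Define
\begin{equation}\label{phi}
\varphi(u)=\sum_\alpha q_u(\alpha)\ln\frac{q_u(\alpha)}{p_\alpha},\qquad
\beta=\inf_{u\in\Delta\setminus\{0\}}\frac{2\varphi(u)}{|u|^2}.
\end{equation}
Near the origin $\varphi(u)=|u|^2/2+O(|u|^3)$, so $0<\beta\le1$.

For a stationary sequence $(a_i)_{i\in\mathbb Z}$ with letter law $p$, put $x_i=\xi_{a_i}$ and
\[
K(r)=\E\,x_{r}x_0^T=\int e^{ir\theta}\,d\mu(\theta).
\]
This is the symbolic correlation function in an orthonormal basis. In the Hilbert--Schmidt norm, $\|K(r)\|^2=\sum C_{\alpha\beta}^2(r)/(p_\alpha p_\beta)$.

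By a \emph{spectrum} we mean a nonnegative Hermitian $d\times d$ matrix measure on the circle $\mathbb T$ with real Fourier coefficients. The spectrum of a sequence $z$ is denoted by $\mu_z$. Densities, and integrals written without a differential, refer to $d\theta/2\pi$. If the absolutely continuous part of a spectrum $\sigma$ has density $\sigma'$, put
\begin{equation}\label{D}
D(\sigma)=\frac12\Big[\tr\sigma(\mathbb T)-d-\int\ln\det\sigma'\Big].
\end{equation}
The bracket is the trace of the singular mass plus $\int\sum(\lambda-1-\ln\lambda)$, the sum running over the eigenvalues of $\sigma'$. Thus $D(\sigma)\ge0$.

A \emph{bias sequence} is any stationary sequence $b_i\in\Delta$ with mean zero. It describes a fluctuating letter composition. Define
\begin{equation}\label{F}
F(\mu)=\inf_{b:\ \mu_b\le\mu}\big\{\E\varphi(b_0)+D(\mu-\mu_b)\big\}.
\end{equation}
The first term is a mean-field cost of the kind familiar from Ref.~\cite{LP}. The second is the Gaussian cost of the remaining spectrum. The choice $b=0$ gives $F(\mu)\le D(\mu)$.

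\begin{theorem}\label{T1}
There are $D_0>0$ and $C$, depending only on $p$, with the following property. Let $\mu$ be a spectrum with $\mu(\mathbb T)=I$ and $D=D(\mu)\le D_0$. Then there exist stationary sequences with letter law $p$ and spectrum exactly $\mu$. The largest entropy rate $h^*$ among them satisfies
\begin{equation}\label{law}
\big|h_0-h^*-F(\mu)\big|\le CD^{15/14}.
\end{equation}
\end{theorem}

We shall see that $F\ge\beta D$, so the error is of smaller order than the main term. In the proof $D>0$ is small, and $c,C$ are positive constants depending only on $p$.

We write $(g*e)_i=\sum_kg_ke_{i-k}$ and $g(\theta)=\sum_kg_ke^{-ik\theta}$. Call a density \emph{autoregressive} if its inverse is a positive definite trigonometric polynomial. We need three facts of prediction theory \cite{WM,Whittle}.

(P1) The error covariance $\Sigma$ of linear prediction from the whole past satisfies $\ln\det\Sigma=\int\ln\det\sigma'$.

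(P2) Let $k(0),\dots,k(L)$ form a positive definite block Toeplitz matrix. Let $P$ and $\Sigma_L$ be the error filter and error covariance of prediction from $L$ previous values. Then $f=P^{-1}\Sigma_L(P^{-1})^*$ is an autoregressive density with these covariances, and $\int\ln\det f=\ln\det\Sigma_L$.

(P3) An autoregressive density can be written as $g\Sigma g^*$, where $g$ is causal with real summable coefficients, $g_0=I$, and $\Sigma$ is as in (P1).

We also use the standard bound $\|\sum_ig_i\zeta_i\|_{L^4}^2\le C\sum_i\|g_i\|^2$ for bounded martingale differences $\zeta_i$.

\subsection{Upper bound on the entropy}

Take any stationary sequence with letter law $p$, spectrum $\mu$ and entropy $h$. We show that $h_0-h\ge F-C\gamma D$, where $\gamma=D^{1/14}$. Since $F\le D$, we may assume $h_0-h\le D$.

Let $\mathcal Y$ be the $\sigma$-field generated by some auxiliary sequences, jointly stationary with $a$. Put
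\[
b_i=\E[x_i|\mathcal Y],\quad u_i=\E[x_i|a_{<i},\mathcal Y],\quad z=x-b,\quad
J=h_0-H(a_0|a_{<0},\mathcal Y)=\E\varphi(u_0).
\]
Then $b$ is a bias sequence and $\mu_z=\mu-\mu_b$. The variables $\zeta_i=x_i-u_i$ are martingale differences, and $\E|u_0|^2\le2J/\beta$. The linear prediction error $\Sigma$ of $z$ obeys $I-\E u_0u_0^T\le\Sigma\le\Cov z_0\le I$. As long as $J\le2D$, (P1) therefore gives
\begin{equation}\label{Dz}
\Sigma=I+O(D),\qquad D(\mu_z)=\tfrac12\big(\E|z_0|^2-\tr\Sigma\big)+O(D^2)=O(D).
\end{equation}

\emph{Revealing the predictor.} Let $\Lambda*z$ be the best linear predictor of $z$ from a finite past, so long that its mean square error is at most $\tr\Sigma+D^2$. Its own mean square is at most $\E|u_0|^2$. Enlarge $\mathcal Y$ by the sequence
\[
Y=\gamma\,\Lambda*x+G,
\]
where $G$ is independent standard Gaussian white noise.

Given $\mathcal Y$, the variables $Y_1^n$ carry at most $n\gamma^2\E|(\Lambda*z)_0|^2/2$ of information about $a$. By the chain rule and martingale convergence, $H(a_1^n|Y_1^n,\mathcal Y)/n$ tends to $H(a_0|a_{<0},Y,\mathcal Y)$. Hence the enlargement multiplies $J$ by at most $1+\gamma^2/\beta$.

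Start from the trivial $\sigma$-field and make $\lceil1/\gamma\rceil$ such enlargements. Throughout,
\begin{equation}\label{J}
J\le h_0-h+C\gamma D .
\end{equation}
By Eq.~\eqref{Dz}, one of them lowers $\tr\Sigma$ by at most $C\gamma D$. From now on $\Lambda,Y,G$ belong to this enlargement, while $\mathcal Y,b,u,z,\zeta,\Sigma,J$ are taken just after it.

Put $w=\Lambda*z$. Subtracting a conditional expectation cannot increase a mean square. Thus $\E|w_0|^2\le CD$ and $\E|z_0-w_0|^2\le\tr\Sigma+C\gamma D$. Since $w_0$ is determined by $a_{<0}$ and $\mathcal Y$,
\begin{equation}\label{gain}
\E\,w_0\cdot(u_0-b_0)-\tfrac12\E|w_0|^2=\tfrac12\big(\E|z_0|^2-\E|z_0-w_0|^2\big)\ge D(\mu_z)-C\gamma D .
\end{equation}

\emph{Large values of the predictor.} Equation~\eqref{Dz} also held before the enlargement. The spectral density of the earlier $z$ was therefore at least $I/2$ outside a set of measure $CD$. As its predictor had mean square $O(D)$, we get
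\[
\int\min(1,\|\Lambda(\theta)\|^2)\le CD.
\]
Let $\chi$ be the scalar filter with symbol $\|\Lambda\|^2/(\gamma^2+\|\Lambda\|^2)$, and let $\Lambda'$ have symbol $(1-\chi)\Lambda$. Then $\int\chi^2\le CD/\gamma^2$ and $\|\Lambda'\|\le\min(\gamma,\|\Lambda\|)$. Because $Y$ is $\mathcal Y$-measurable,
\[
w=-\gamma^{-1}\big(\chi*G-\E[\chi*G|\mathcal Y]\big)+\Lambda'*\zeta+\Lambda'*(u-b).
\]
The first two terms have squared $L^4$ norm at most $CD/\gamma^4$. The third has mean square at most $C\gamma^2D$. The event $\mathcal E=\{\max(|w_0|,|b_0|)>\gamma\}$ has probability at most $CD/\gamma^2$. Hence
\begin{equation}\label{UI}
\E\big[|w_0|^2;\mathcal E\big]\le CD^{3/2}\gamma^{-5}+C\gamma^2D\le C\gamma^2D .
\end{equation}

Let $\hat w=w_0$ outside $\mathcal E$ and $\hat w=0$ on it. The Gibbs variational inequality bounds the relative entropy of $q_{u_0}$ with respect to $q_{b_0}$:
\[
\mathrm{KL}(q_{u_0}\|q_{b_0})\ge\hat w\cdot(u_0-b_0)-\ln\sum_\alpha q_{b_0}(\alpha)e^{\hat w\cdot(\xi_\alpha-b_0)}
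\ge\hat w\cdot(u_0-b_0)-\tfrac12(1+C\gamma)|\hat w|^2 .
\]
The mean of the left side is $J-\E\varphi(b_0)$. By Eq.~\eqref{UI} and the Cauchy--Schwarz inequality, replacing $\hat w$ by $w_0$ changes the mean of the right side by $O(\gamma D)$. Equation~\eqref{gain} now gives $J\ge\E\varphi(b_0)+D(\mu-\mu_b)-C\gamma D$. With Eq.~\eqref{J}, this is the required bound.

\subsection{Additive chains without overflow}\label{constr}

Put $\tau=D^{1/5}$, and fix $c_0>0$ such that $\Delta$ contains the ball of radius $4c_0$ about the origin. The following lemma is proved in the appendices.

\begin{lemma}\label{L1}
Let $N_1,N_2,\dots$ be real $d\times d$ matrices with $\sum\|N_k\|^2\le C_1D$. For $1\le j\le n$ let $v_j\in(1-3\tau/4)\Delta$ be a function of $a_1^{j-1}$. If $D$ is small in terms of $p$ and $C_1$, there is a random word $a_1^n$ such that
\[
x_j=v_j+w_j+e_j,\qquad w_j=\sum_{1\le k<j}N_ke_{j-k},
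\]
where $|w_j|\le c_0\tau$ always, $\E e_j=0$, and $\E\big|\E[e_j|a_1^{j-1}]\big|\le D^{20}$.
\end{lemma}

If the last quantity were zero, this would be an additive chain written in terms of its innovations. The lemma says that a tiny drift prevents overflow, however large $\sum\|N_k\|$ may be.

\begin{lemma}\label{L2}
Let $b$ be a bias sequence with values in $(1-\tau)\Delta$ and $\E\varphi(b_0)\le3D$. Let $f$ be autoregressive, with $\int f=I-\E b_0b_0^T$ and $D(f)\le4D$. Then there is a symbolic sequence, jointly stationary with $b$, such that $\E[x_i|b]=b_i$ and
\begin{equation}\label{approx}
\int\tr f^{-1}\,d\mu_{x-b}=d+O(D^9),\qquad h\ge h_0-\E\varphi(b_0)-D(f)-CD^{6/5}.
\end{equation}
\end{lemma}

\emph{Proof.} Separate the highest peaks by writing
\[
f=f_1+f_2,\qquad f_1=(f^{-1}+D^2I)^{-1}=g\Sigma g^*,\qquad g=I+N,
\]
with the factorization (P3). Then
\begin{equation}\label{budget}
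\int\tr f_2+\sum_k\tr N_k\Sigma N_k^T+(\tr\Sigma-d-\ln\det\Sigma)=2D(f)+\int\ln\det(I+D^2f)\le2D(f)+dD^2 .
\end{equation}
All three terms on the left are nonnegative. So $\Sigma=I+O(\sqrt D)$, $\sum\|N_k\|^2\le CD$, and $T:=\int\tr f_2\le CD$. Also $\|g(\theta)\|\le C/D$.

We realize $f_2$ by a random sinusoid, independent of $b$. Choose a frequency $\theta$ and a member $\mathbf v$ of an orthonormal eigenbasis of $f_2(\theta)$, with weight proportional to the eigenvalue. With a uniform phase $\psi$, put $y_j=\sqrt{2T}\,\mathrm{Re}(e^{i(j\theta+\psi)}\mathbf v)$. This stationary sequence has mean zero and density $f_2$, and $|y_j|\le C\sqrt D\le c_0\tau$.

Given $(b,y)$, apply Lemma~\ref{L1} to $v_j=b_j+y_j$. Rounding $v_j$ to a finite grid of mesh $1/n$ avoids any question of measurability. Write $e_j=M_j+e_j'$, where $e'_j=\E[e_j|a_1^{j-1},b,y]$. The chain rule gives
\[
H(a_1^n)\ge nh_0-\sum_j\E\varphi(v_j+w_j+e_j')-O(1).
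\]
Average the law of $(b,y,a,M,e')$ over the $n$ shifts and take a weak limit point as $n\to\infty$. All variables are bounded and $N$ is summable, so the limit is stationary and satisfies
\[
x=b+y+g*e,\qquad \E[e_i|b,y]=0,\qquad \E|e_0'|\le D^{20}.
\]
Moreover, the $M_i$ are martingale differences, and $w=N*e$ is bounded by $c_0\tau$. By concavity and subadditivity of entropy, the entropy rate of the limit is at least $\liminf H(a_1^n)/n$ along the chosen subsequence. Since $\varphi$ is H\"older continuous with exponent $1/2$,
\begin{equation}\label{hlow}
h\ge h_0-\E\varphi(b_0+y_0+w_0)-CD^{10}.
\end{equation}

We have $\E[x_i|b]=b_i$. In particular $\E x_i=0$, so the letter law is $p$ and $\Cov x_0=I$. The sequences $b,y,e$ are mutually uncorrelated, and hence $\Cov(g*e)_0=\int f_1$. Let $S=\Cov M_0$. Since $\|(g*e')_0\|_{L^2}\le CD^9$,
\begin{equation}\label{S}
(S-\Sigma)+\sum_kN_k(S-\Sigma)N_k^T=O(D^9),
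\end{equation}
so that $S=\Sigma+O(D^9)$. Now $\mu_{x-b}=f_2+g\mu_eg^*$ and $g^*f^{-1}g\le\Sigma^{-1}$. Replacing $e$ by $M$, and then $S$ by $\Sigma$, proves the first part of Eq.~\eqref{approx}.

For the second part put $s=y_0+w_0$. Then $\E[s|b]=0$, and Eq.~\eqref{budget} gives $\E|s|^2\le2D(f)+CD^2$. From $|w|\le|N*M|+\min(C,|N*e'|)$ we get $\E|s|^4\le CD^2$. On $(1-\tau/2)\Delta$ the Hessian of $\varphi$ is
\[
\sum_\alpha\frac{p_\alpha\xi_\alpha\xi_\alpha^T}{1+u\cdot\xi_\alpha}\le(1+C|u|/\tau)I .
\]
Taylor's formula and $\E|b_0|^2\le CD$ therefore give
\[
\E\varphi(b_0+s)\le\E\varphi(b_0)+\tfrac12\E|s|^2+CD^{3/2}/\tau .
\]
Substitution into Eq.~\eqref{hlow} completes the proof. $\square$

\subsection{Exact correlation function}\label{exact}

Choose $b$ for which the expression in Eq.~\eqref{F} is at most $F+D^2$. Then $\E|b_0|^2\le CD$. Replace $b$ by $(1-\tau)b$. This does not increase the first term and raises the second by at most $C\tau D$. With $\sigma=\mu-\mu_b$ we now have
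\[
\E\varphi(b_0)+D(\sigma)\le F+CD^{6/5}.
\]
Let $\mathcal C$ be the set of stationary joint laws of $(a,b)$, with this law of $b$, for which $\E[x_i|b]=b_i$ and $h\ge h_0-F-C'D^{6/5}$. The entropy rate is affine and upper semicontinuous, so $\mathcal C$ is convex and compact. Take $C'$ so large that $\mathcal C$ contains the sequences of Lemma~\ref{L2} whenever $D(f)\le D(\sigma)+D^2$.

Fix $L$. Consider the vectors $k=(k(1),\dots,k(L))$ which, with $k(0)=\sigma(\mathbb T)$, form a positive definite block Toeplitz matrix. Let $f_k$ be the density in (P2), and put
\[
D_L(k)=D(f_k)=\tfrac12\big[\tr k(0)-d-\ln\det\Sigma_L(k)\big].
\]
This function is smooth and convex, because $\Sigma_L$ is a Schur complement. Its sublevel sets are compact, because the Toeplitz determinant is at least $(\det\Sigma_L)^{L+1}$. In differentiating $\Sigma_L$ we may hold the optimal filter fixed. Thus, if a spectrum $\rho$ of mass $k(0)$ has covariance vector $k_\rho$,
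\begin{equation}\label{grad}
\nabla D_L(k)\cdot(k_\rho-k)=\tfrac12\Big[d-\int\tr f_k^{-1}\,d\rho\Big].
\end{equation}
By (P1), $D_L(k_\sigma)\le D(\sigma)$. In particular $\mathcal C$ is nonempty.

Suppose that no member of $\mathcal C$ gives $x-b$ the covariance vector $k_\sigma$. Then some nonzero linear functional $\ell$ is strictly larger at $k_\sigma$ than at every vector attained in $\mathcal C$. Let $k$ maximize $\ell$ on $\{D_L\le D(\sigma)+D^2\}$. The constraint is active at $k$, and after positive rescaling $\ell=\nabla D_L(k)$. Convexity gives $\ell(k_\sigma)\le\ell(k)-D^2$.

On the other hand, apply Lemma~\ref{L2} to $f_k$. By Eq.~\eqref{grad} it yields a member of $\mathcal C$ at which $\ell$ is at least $\ell(k)-CD^9$. This is a contradiction.

So for every $L$ some member of $\mathcal C$ matches the first $L$ covariances. By compactness one member matches all of them, and then $\mu_x=\mu_b+\sigma=\mu$. Theorem~\ref{T1} is proved.

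\section{Discussion}\label{disc}

We now ask when the bias component is actually used. Put
\begin{equation}\label{fc}
f_c=\frac1{1-\beta}\in(1,\infty].
\end{equation}

\begin{theorem}\label{T2}
Let $\mu(\mathbb T)=I$ and $D(\mu)<\infty$.

(a) Always $\beta D(\mu)\le F(\mu)\le D(\mu)$. One has $\beta=1$ exactly when $m=2$ and $p=(1/2,1/2)$.

(b) If $\mu$ has a density $f\le f_cI$, then $F(\mu)=D(\mu)$.

(c) For every finite $f_*>f_c$ there are $c>0$ and spectra of mass $I$ with densities at most $f_*I$ such that $0<D\to0$ and $F\le(1-c)D$.
\end{theorem}

\emph{Proof.} Let $f$ and $f_b$ be the densities of the absolutely continuous parts of $\mu$ and $\mu_b$. Then
\begin{equation}\label{diff}
\E\varphi(b_0)+D(\mu-\mu_b)-D(\mu)=\E\varphi(b_0)-\tfrac12\E|b_0|^2-\tfrac12\int\ln\det(I-f^{-1}f_b).
\end{equation}
The last term, taken with its sign, is at least $\frac12\int\tr f^{-1}f_b\ge0$. Hence $D(\mu)\le D(\mu-\mu_b)+\E\varphi(b_0)/\beta$, which gives the bounds in (a).

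For two equiprobable letters, $\beta=1$ is Pinsker's inequality. In every other case some $p_\alpha<1/2$. Then $\xi_\alpha\cdot\xi$ has a positive third moment under $p$, and $\varphi(t\xi_\alpha)<t^2|\xi_\alpha|^2/2$ for small $t>0$.

In case (b), $\mu_b$ is absolutely continuous. The right side of Eq.~\eqref{diff} is then at least $\frac12(\beta-1+1/f_c)\E|b_0|^2=0$.

For (c), let $f=f_*I$ for $|\theta|\le\pi\varepsilon$, and elsewhere let $f$ be the constant that makes $\int f=I$. Then $D$ is of order $\varepsilon$. Since $\beta<1$, the infimum in Eq.~\eqref{phi} is attained at some $u\ne0$. Take a large $R$, and put $n=\lceil R/\varepsilon\rceil$ and $\rho=\varepsilon/R^2$.

Cut the line into blocks of length $n$, with a uniform random offset. On each block, independently, let $b=u$ with probability $\rho/(1+\rho)$ and $b=-\rho u$ otherwise. Then $f_b=\rho\,uu^T\mathcal F_n$, where $\mathcal F_n\le n$ is the Fej\'er kernel. Thus $\|f_b\|=O(1/R)$, and only a fraction $O(1/R)$ of its mass lies outside the peak. The right side of Eq.~\eqref{diff} equals
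\[
\tfrac12\rho|u|^2\big[\beta-1+1/f_*+O(1/R)\big].
\]
For large fixed $R$ this is negative and of order $\varepsilon$. $\square$

Thus, when $D\le D_0$ and the spectrum lies below $f_c$,
\begin{equation}\label{gauss}
h^*=h_0+\frac12\int\ln\det f+O(D^{15/14}).
\end{equation}
For two equiprobable letters this holds for every spectrum with $D\le D_0$. Above $f_c$ it can be cheaper to produce part of a peak by rare, strongly biased patches, however small $D$ is.

If $\mu$ has a density with $\sup\|f-I\|\to0$, then
\[
D\sim\frac14\int\|f-I\|^2=\frac12\sum_{r\ge1}\|K(r)\|^2.
\]
In this regime Eq.~\eqref{quad} gives the maximal entropy over all stationary sequences. This confirms the suggestion of Ref.~\cite{MU} that the formula does not depend on the additive model.

\section{Sequences with strong short-range correlations}\label{markov}

Now replace independent letters by a stationary Markov chain of order $k\ge1$ with positive transition probabilities. Let it have letter law $p$, entropy $h_k$ and spectral density $f_0$, which is smooth and positive definite. Put $D(\mu|f_0)=D(f_0^{-1/2}\mu f_0^{-1/2})$. In this section the constants depend on the chain.

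\begin{theorem}\label{T3}
There are $D_0,c,C>0$ with the following property. Let the spectrum $\mu$ have the same $K(r)$ as the chain for $|r|\le k$, and let $D=D(\mu|f_0)\le D_0$. Then there exist stationary sequences with spectrum exactly $\mu$ and with the same frequencies of $(k+1)$-words as the chain. Their largest entropy $h^*$ satisfies
\[
cD\le h_k-h^*\le CD .
\]
\end{theorem}

\emph{Proof.} First let the chain have order one. We claim that every spectrum of mass $I$ with $D=D(\mu|f_0)$ small is realized, with letter law $p$ and with relative entropy rate at most $CD$ with respect to the chain.

For the chain, $\E[x_i|a_{i-1}]=\Phi x_{i-1}$, where $\Phi$ has spectral radius below one and each $\Phi\xi_\alpha$ is interior to $\Delta$. With $Q=I-\Phi e^{-i\theta}$ we have $Qf_0Q^*=\Gamma:=I-\Phi\Phi^T>0$.

Let $f$ be autoregressive with $\int f=I$ and $D(f|f_0)\le2D$. Split $f=f_1+f_2$ as in Lemma~\ref{L2}. Multiplying the factor in (P3) by $Q$, write $Qf_1Q^*=g\Sigma g^*$ with $g=I+N$. Equation~\eqref{budget} becomes
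\[
\int\tr f_0^{-1}f_2+\sum_j\tr\Gamma^{-1}N_j\Sigma N_j^T+\big(\tr\Gamma^{-1}\Sigma-d-\ln\det\Gamma^{-1}\Sigma\big)\le CD .
\]
Let the sinusoid $y$ have density $Qf_2Q^*$, and use Lemma~\ref{L1} with $v_j=\Phi x_{j-1}+y_j$ and $x_0=0$. The stationary limit satisfies $Q*x=y+g*e$, so $\E x_0=0$ and $\Cov x_0=I$. Equation~\eqref{S} is replaced by
\[
\int Q^{-1}g\,(S-\Sigma)\,(Q^{-1}g)^*=O(D^9).
\]
The linear map acting here on $S-\Sigma$ is within $O(\sqrt D)$ of the inverse of $X\mapsto X-\Phi X\Phi^T$. So again $S=\Sigma+O(D^9)$, and as before
\begin{equation}\label{markovapprox}
\int\tr(f_0^{-1}-f^{-1})\,d\mu_x=\int\tr(f_0^{-1}-f^{-1})f+O(D^9).
\end{equation}
The relative entropy rate is at most $C\E|y_0+w_0+e_0'|^2\le CD$.

Now repeat Sec.~\ref{exact} for the convex compact set of sequences with letter law $p$ and relative entropy rate at most $CD$, using $D(\cdot|f_0)$ in place of $D(\cdot)$. This changes $D_L$ by an affine function, and Eq.~\eqref{markovapprox} is the estimate needed for its gradient. The claim follows.

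For general $k$, disjoint blocks of $k$ letters form a first-order chain on $A^k$ with positive transitions. As coordinates on $A^k$ use all centered products of components of $x$ at distinct sites. Let $X$ collect the products with one factor, and $X'$ the others. Under the chain, $X'=\Theta*X+\nu$, where $\Theta$ is a summable filter and $\nu$ is uncorrelated with $X$ and has a positive definite continuous density.

We extend $\mu$ to a spectrum for $(X,X')$. Give $X$ the covariances prescribed by $\mu$, and put $X'=(\Theta+\vartheta)*X+\nu'$, with $\nu'$ uncorrelated with $X$. The measure $\mu-f_0$ has total variation $O(\sqrt D)$, and $\Cov(X_{-1},X_0,X_1)\ge cI$. So we can choose $\vartheta=O(\sqrt D)$, supported on the lags $0,\pm1$, to restore the chain's covariances between $X'$ and $X$ at these lags. We then restore those of $X'$ at the same lags by changing the covariances of $\nu$ there by $O(\sqrt D)$. This defines $\nu'$.

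In the variables $(X,X'-\Theta*X)$ the chain's density is block diagonal, and the determinant of the new density factorizes. The divergence of the new spectrum from that of the block chain is therefore $kD+O(D)$. Realize it by the claim, and concatenate the blocks with a uniform random offset.

All product moments in two adjacent blocks agree with those of the chain, except pair moments at distances above $k$. Hence the $(k+1)$-word frequencies are exact. For such a sequence the relative entropy per letter is $h_k-h$, so $h_k-h^*\le CD$.

Conversely, take any sequence with these word frequencies and spectrum $\mu$. We may assume that $J=h_k-h\le D$. Let $z=Q*x$, where $Q$, $\Gamma$ and $x$ now refer to blocks. Pinsker's inequality gives $\Cov z_0=\Gamma+O(\sqrt J)$, and shows that the conditional mean of $z_0$ given the past has mean square $O(J)$. So the linear prediction error is $\Cov z_0+O(J)$.

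By (P1), the divergence of the block spectrum is $O(J)$. Being a Gaussian relative entropy, it does not increase when $X'$ is discarded. Thus $kD\le CJ$. $\square$

\section{Applications to model correlation functions}\label{appl}

\emph{Equiprobable letters.} For $m\ge3$, the constant $m\beta$ is the critical inverse temperature of the mean-field Potts model, $2(m-1)\ln(m-1)/(m-2)$ \cite{EW}. This gives $f_c\approx5.68$ for four letters and $f_c\approx1.34$ for 27 letters. For an alphabet of the size used in written language, quite a low peak can thus invalidate Eq.~\eqref{gauss}.

\emph{Power laws.} Let $K(r)=\varepsilon(1+|r|)^{-s}I$ for $r\ne0$, with $0<s<1/2$. The series in Eq.~\eqref{quad} diverges for every $\varepsilon>0$. The density is $(1+\varepsilon t(\theta))I$, where $t\ge-1$ and $t(\theta)\sim c_s|\theta|^{s-1}$ at the origin, with $c_s=2\Gamma(1-s)\sin(\pi s/2)$ \cite{Zyg}. Rescaling $\theta$ in Eq.~\eqref{D} gives
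\[
D\sim\frac{d\,(c_s\varepsilon)^{\nu}}{2|\sin\pi\nu|},\qquad \nu=\frac1{1-s},\qquad\varepsilon\to0 .
\]
So the loss has the exact order $\varepsilon^{1/(1-s)}$ for every alphabet. For two equiprobable letters it is asymptotic to this expression.

\emph{Signs of the correlations.} Suppose $\beta<1$, let $u$ attain the infimum in Eq.~\eqref{phi}, and take $K_\pm(r)=(\pm1)^r\varepsilon\,uu^T$ for $r\ne0$. The two functions have the same squares and the same $D\sim\varepsilon|u|^2/2$ as $\varepsilon\to0$.

For $K_+$ let $b$ be constant in time, equal to $u$ with probability $\varepsilon/(1+\varepsilon)$ and to $-\varepsilon u$ otherwise. Together with Theorem~\ref{T2}(a), this gives a loss $\sim\beta D$.

For $K_-$, condition on the events invariant under the double shift, which does not change the entropy rate. By the mean ergodic theorem the conditional mean of $x_i$ is $(-1)^iw$, with $\E|w|^2=\varepsilon|u|^2$. The inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ gives $\varphi(w)+\varphi(-w)\ge|w|^2$. The loss is therefore $\sim D$. Except for two equiprobable letters, the signs of weak correlations can matter at leading order.

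\emph{Deep dips.} Take two equiprobable letters and a symmetric set of frequencies of measure $\varepsilon$. Let $f=e^{-2t/\varepsilon}$ on this set, and let $f$ be constant elsewhere. As $\varepsilon\to0$ we have $\sum_{r\ge1}K^2(r)\to0$ but $D\to t$. For $t<D_0$ and small $\varepsilon$ this step spectrum is realized exactly, with loss $t+O(t^{15/14})$. Exponential suppression of a single low-frequency band is known from one-bit quantization \cite{Gunturk}.

Stacking such dips shows that Theorem~\ref{T1} has no analogue with a loss controlled by $\sum K^2$. Take a block of $n$ signs from the sequence just described. Repeat it, multiplying the successive copies by the terms of an independent sign sequence with density $\tilde f$, and add a uniform offset. The result has density $(\mathcal F_n*f)(\theta)\,\tilde f(n\theta)$. For large $n$ the first factor has logarithmic integral at most $-t$.

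Iterate with fixed $t$ and rapidly decreasing $\varepsilon_j$. Each factor is at most $(1-\varepsilon_j)^{-1}$ and each partial product has integral one, so the products converge in $L^1$. For any $\delta>0$ we can arrange that the limit satisfies $f_\infty\le1+\delta$, while $\int\ln f_\infty=-\infty$. By compactness $f_\infty$ is realized by a sign sequence, and $\sum_{r\ne0}K^2(r)\le\delta$. Yet by (P1) every sequence with this spectrum is determined by its past, so $h^*=0$.

\section{Conclusion and perspectives}

(i) For fixed letter frequencies and small $D$, Eqs.~\eqref{F} and \eqref{law} give the leading entropy loss for every pair correlation function. No assumption is made on its decay.

(ii) The Gaussian formula holds below the level $f_c$ and can fail above it. The quadratic formula \eqref{quad} is its limit for uniformly flat spectra. In general the answer remains a variational problem.

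(iii) The sequences constructed are stationary, but we have not shown that they can be chosen ergodic. The proof gives neither a practical value of $D_0$ nor an efficient generator.

(iv) For strong short-range correlations we have found the loss only up to constant factors. The analogue of Eq.~\eqref{F} in that setting is not proved here.

\appendix

\section{}

Here we prove the rounding statement behind Lemma~\ref{L1}. Sorting conditional probabilities and carrying the rank through an induction is the device of Refs.~\cite{GFL,KL}. Random versions of the Koml\'os theorem for fixed vectors, with convex-order and entropy bounds, appear in Refs.~\cite{Ercan,AS}. We need steps that depend on the past, and transition probabilities that stay very close to prescribed ones.

Identify $A$ with $\mathbb Z_m$. Let $\mathsf u$ be the uniform law on $A$ and $\delta_\alpha$ the point mass at $\alpha$. Distances between laws are in total variation. Given $\tau',\eta>0$, put
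\[
s=\frac1{6m},\qquad\kappa=\frac{s\tau'}2,\qquad\lambda_1=m\eta\,e^{2m/\kappa^2}.
\]

\begin{lemma}\label{L3}
Assume $\lambda_1\le\kappa$. Let $B\in A^n$ and $Z$ be random, where $Z$ is a vector with an atomless law. Suppose that adding any element of $\mathbb Z_m$ to one $B_j$ changes the law of $(B,Z)$ by at most $\eta$. Let $q_j=q_j(\cdot|a_1^{j-1})$ be transition probabilities, all at least $\tau'$. Then $(B,Z)$ can be coupled with a word $a_1^n$, independent of $Z$, so that for every $j$
\begin{equation}\label{round}
\Pr(B_j=\cdot\,|a_1^n)=\mathsf u+s(\delta_{a_j}-q_j),\qquad
\E\big\|\Pr(a_j=\cdot\,|a_1^{j-1})-q_j\big\|\le2\lambda_1/\kappa .
\end{equation}
\end{lemma}

\emph{Proof.} We use induction on $n$; the case $n=0$ is empty. Put $Y=(B_1^{n-1},Z)$. List the letters in decreasing order of $\Pr(B_n=\cdot\,|Y)$, and let $R$ be the rank of $B_n$. Sorting two vectors does not increase their $\ell^1$ distance. So the hypothesis holds for $B_1^{n-1}$, with $(Z,R)$ in place of $Z$. Induction gives $\omega=a_1^{n-1}$, independent of $(Z,R)$.

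Averaging the hypothesis over $\mathbb Z_m$ gives $\E\|\Pr(B_n=\cdot\,|Y)-\mathsf u\|\le\eta$. Hence the law of $R$ given $\omega$ is within $\eta$ of uniform. Also, $\vartheta=1-m\min_\alpha\Pr(B_n=\alpha|Y)$ lies in $[0,1]$ and has mean at most $m\eta$.

Call an extension of $(\omega,Y)$ by two letters $(a_n,B')$ \emph{admissible} if $a_n$ and $Y$ are independent given $\omega$, and Eq.~\eqref{round} holds for $j=n$ with $B'$ in place of $B_n$. It suffices to find an admissible extension in which $(Y,B')$ has the law of $(Y,B_n)$.

The admissible conditional laws form a convex, weakly compact subset of $L^2$. By the separation theorem it is enough to find, for each square-integrable function $c(Y,\alpha)$, an admissible extension with
\begin{equation}\label{goal}
\E c(Y,B')\ge\E c(Y,B_n).
\end{equation}

Normalize $\sum_\alpha c(Y,\alpha)=0$. Let $c_1\ge\dots\ge c_m$ be the values of $c(Y,\cdot)$, so that $c_1\ge0$ and $c_m\ge-mc_1$. Let $c^*$ be the decreasing rearrangement of $c_1$ on $(0,1)$. Averaging with respect to $d\lambda/\lambda$, choose $\lambda\in[m\eta,\lambda_1]$ such that $t=c^*(\lambda)$ satisfies
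\begin{equation}\label{pigeon}
\frac{2m}{\kappa^2}\,\lambda t\le\int_{m\eta}^{\lambda_1}c^*(v)\,dv .
\end{equation}
Let $E\subset E_1$ be events determined by $Y$, of probabilities $\lambda$ and $\lambda_1$, on which $c_1$ is largest.

Given $Y$, the rearrangement inequality yields $\E[c(Y,B_n)|Y]\le\E[c_R|Y]\le\vartheta c_1$. Therefore
\begin{equation}\label{bench}
\E c(Y,B_n)\le\E[c_R;E]+m\eta t,\qquad \E[c_R;E]\le\int_0^{m\eta}c^*(v)\,dv .
\end{equation}
Let $T$ be the intersection of $E_1$ with an independent event of probability $\kappa$. We define the extension separately for each $\omega$, writing $q=q_n$.

\emph{Case 1: $\Pr(E|\omega)\le\kappa$.} On $E\cup T$ let $B'$ maximize $c(Y,\cdot)$. Given $\omega$, let $\epsilon\le s\tau'$ be the probability of this event and $\nu$ the law of $B'$ on it. Draw $a_n$ independently from $q+\epsilon(\nu-\mathsf u)/s$. Outside $E\cup T$ draw $B'$ from
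\[
\frac{\mathsf u+s(\delta_{a_n}-q)-\epsilon\nu}{1-\epsilon}.
\]
Both are probability laws, and the first part of Eq.~\eqref{round} holds. The last law averages to $\mathsf u$ over $a_n$. So the complement of $E\cup T$ contributes zero to $\E c(Y,B')$.

\emph{Case 2: $\Pr(E|\omega)>\kappa$.} These $\omega$ have total probability at most $\lambda/\kappa$. Put $R'=1$ on $T$ and $R'=R$ elsewhere. Let $\mathcal S$ be the set of the $R'$ letters with the largest values of $c(Y,\cdot)$. All probabilities in this case are conditional on $\omega$. The law of $|\mathcal S|$ is within $\eta+\kappa\le s\tau'$ of uniform.

Call a nonempty $V\subset A$ \emph{tight} if $\Pr(\mathcal S\subset V)>|V|/m-s$. For such a set, $\Pr(|\mathcal S|\le|V|,\ \mathcal S\not\subset V)<2s$. Let $V,V'$ be tight with $|V|\le|V'|$. Since $\Pr(|\mathcal S|=|V|)\ge5s$, with positive probability $\mathcal S=V\subset V'$. So the tight sets form a chain, which contains $A$. Let $a_n$ be a letter of the smallest one.

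The law $\pi=\mathsf u+s(\delta_{a_n}-q)$ satisfies $\Pr(\mathcal S\subset V)\le\pi(V)$ for every $V$. Indeed, a nonempty $V$ that omits $a_n$ is not tight, and $\pi(V)\ge|V|/m-s$. A proper subset $V$ that contains $a_n$ has $\pi(V)\ge|V|/m+s\tau'\ge\Pr(|\mathcal S|\le|V|)$. By the weighted form of Hall's theorem, we can choose $B'\in\mathcal S$ with law $\pi$. Then $c(Y,B')\ge c_{R'}$.

The mean distance in Eq.~\eqref{round} is at most $\lambda_1/s+\lambda/\kappa\le2\lambda_1/\kappa$, so the extension is admissible. In both cases $c(Y,B')=c_1$ on $T$, and $c(Y,B')\ge c_R$ on $E\setminus T$. Elsewhere the contribution is zero in Case 1, and $c(Y,B')\ge-mt$ in Case 2. Thus
\[
\E c(Y,B')\ge\kappa\int_0^{\lambda_1}c^*(v)\,dv+(1-\kappa)\E[c_R;E]-mt\lambda/\kappa .
\]
By Eq.~\eqref{bench}, the left side of Eq.~\eqref{goal} exceeds the right by at least $\kappa\int_{m\eta}^{\lambda_1}c^*(v)\,dv-2mt\lambda/\kappa$. This is nonnegative by Eq.~\eqref{pigeon}. $\square$

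\section{}

Here we deduce Lemma~\ref{L1}. We need a random vector that never overflows and is almost invariant under changes of one letter. As in Refs.~\cite{SV,GFL}, near-invariance comes from a bound on Fisher information.

We use the Brascamp--Lieb inequality \cite{BL}: for a density $e^{-\Psi}$ on a convex open set, with $\nabla^2\Psi>0$,
\[
\operatorname{Var}\phi\le\E\,\nabla\phi\cdot(\nabla^2\Psi)^{-1}\nabla\phi.
\]
If $\nabla^2\Psi\ge cI$, applying it to linear tilts of the density gives Gaussian tail bounds for linear forms.

Let $B_j,B_j'$ be independent uniform letters and $G_j$ independent standard Gaussian vectors in $\mathbb R^d$. Put
\[
W_j=\xi_{B_j}-\xi_{B'_j}+\varsigma G_j,\qquad Z=(B',G).
\]
The density of $W_j$ is even. The Hessian of its negative logarithm is at least $(\varsigma^{-2}-C\varsigma^{-4})I$. Fix $\varsigma$ so large that this is positive.

Let $X_1,X_2,\dots$ be the coordinates of all the vectors $\sum_{k<j}N_kW_{j-k}$, $j\le n$. The matrix taking $W$ to $X$ has squared row and column norms at most $C_1D$. Fix a smooth even convex function $V$ on $(-1,1)$ that vanishes on $[-1/2,1/2]$ and equals $-3\ln(1-|t|)+\mathrm{const}$ near $\pm1$. Put $V=\infty$ elsewhere. Reweight the joint law of $(B,Z)$ by $e^{-U}$, where
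\[
U=\sum_iV(X_i/\rho),\qquad\rho=sc_0\tau/\sqrt d .
\]
Under the new law, $\E W=0$ and $|X_i|<\rho$ for all $i$.

With the $i$th factor of $e^{-U}$ omitted, the law of $W$ is still even and uniformly log-concave. Under it, $|X_i|>\rho/2$ has probability at most $2e^{-c\rho^2/D}$. Since $V''e^{-V}$ is bounded and vanishes on $[-1/2,1/2]$, restoring the factor gives $\E V''(X_i/\rho)\le Ce^{-c\rho^2/D}$.

Let $\partial$ be the derivative in one coordinate of $W$. The function $\partial U$ is odd and $\nabla^2\Psi\ge\nabla^2U$. The Brascamp--Lieb inequality and the bound on the columns give
\begin{equation}\label{fisher}
\E(\partial U)^2\le\E\,\partial^2U\le CD\rho^{-2}e^{-c\rho^2/D}.
\end{equation}

Adding an element of $\mathbb Z_m$ to $B_j$ preserves the unweighted law and moves $W_j$ along a segment of bounded length. Under the unweighted law, each intermediate point of the segment has a density at most $C$ times that of $W_j$. Indeed, by convexity of the exponential, a Gaussian density centered in the convex hull of the points $\xi_\alpha-\xi_{\alpha'}$ is at most $C$ times the sum of those centered at the points themselves.

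Integrate the gradient of $e^{-U}$ along the segment and use Eq.~\eqref{fisher}. The weighted law of $(B,Z)$ changes by at most
\[
C\,\E|\nabla_{W_j}U|\le\eta:=\exp(-cD^{-3/5}).
\]
In particular the law $\mathsf u_j$ of $B_j$ is within $\eta$ of $\mathsf u$.

For an arbitrary word define recursively $w_j=\sum_{k<j}N_ke_{j-k}$ and $e_j=x_j-v_j-\hat w_j$. Here $\hat w_j=w_j$ if $|w_j|\le c_0\tau$, and $\hat w_j=0$ otherwise. Since $v_j+\hat w_j\in(1-\tau/2)\Delta$, the probabilities
\[
q_j=q_{v_j+\hat w_j}-(\mathsf u_j-\mathsf u)/s
\]
are at least $\tau'=c\tau$. Then $\lambda_1\le\exp(-cD^{-3/5}+CD^{-2/5})$, which tends to zero faster than any power of $D$. So Lemma~\ref{L3} applies.

Because $a$ is independent of $Z$, Eq.~\eqref{round} gives
\[
\E[W_j|a_1^n]=\E W_j+s(x_j-v_j-\hat w_j)=se_j .
\]
Thus $\E e_j=0$. Moreover, $sw_j$ is the conditional mean of a vector of length at most $\rho\sqrt d=sc_0\tau$. Hence $|w_j|\le c_0\tau$ and $\hat w_j=w_j$ for every word of positive probability. Finally, the second part of Eq.~\eqref{round} gives
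\[
\E\big|\E[e_j|a_1^{j-1}]\big|\le C(\eta+\lambda_1/\kappa)\le D^{20}.
\]
This proves Lemma~\ref{L1}.

\begin{thebibliography}{99}
\bibitem{MU} S.~S. Melnik and O.~V. Usatenko, Entropy and long-range correlations in random symbolic sequences, arXiv:1412.3692.
\bibitem{MUbin} S.~S. Melnik and O.~V. Usatenko, Entropy of finite random binary sequences with weak long-range correlations, arXiv:1502.07363.
\bibitem{Cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~12.
\bibitem{SM} V. Sessak and R. Monasson, J. Phys. A \textbf{42}, 055001 (2009).
\bibitem{Fan} Z. Fan, T. Misiakiewicz, L. Wang, and G.~G. Wen, Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model, arXiv:2607.10102.
\bibitem{IKMU} F.~M. Izrailev, A.~A. Krokhin, N.~M. Makarov, and O.~V. Usatenko, Phys. Rev. E \textbf{76}, 027701 (2007).
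\bibitem{Apost} S.~S. Apostolov \emph{et al.}, Signum function method for generation of correlated dichotomic chains, arXiv:0711.1915.
\bibitem{BSW} A. Borichev, M. Sodin, and B. Weiss, Spectra of stationary processes on $\mathbb Z$, arXiv:1701.03407.
\bibitem{Eldan} R. Eldan, Probab. Theory Relat. Fields \textbf{176}, 737 (2020).
\bibitem{EAM} A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory \textbf{68}, 7423 (2022).
\bibitem{GFL} S. Guo, E.~X. Fang, and J. Lu, Vector balancing via directional total variation, arXiv:2609.11189.
\bibitem{KL} S.~R. Karingula and S. Lovett, An elementary proof of the Koml\'os conjecture, arXiv:2609.20979.
\bibitem{LP} J.~L. Lebowitz and O. Penrose, J. Math. Phys. \textbf{7}, 98 (1966).
\bibitem{WM} N. Wiener and P. Masani, Acta Math. \textbf{98}, 111 (1957).
\bibitem{Whittle} P. Whittle, Biometrika \textbf{50}, 129 (1963).
\bibitem{EW} R.~S. Ellis and K. Wang, Stoch. Process. Appl. \textbf{35}, 59 (1990).
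\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series} (Cambridge University Press, 1959), Vol.~I, Chap.~V.
\bibitem{Gunturk} C.~S. G\"unt\"urk, Comm. Pure Appl. Math. \textbf{56}, 1608 (2003).
\bibitem{Ercan} E. Ercan, Vector balancing in convex order, arXiv:2609.38228.
\bibitem{AS} E. Akbas and S. Sra, Boolean small-ball inequalities for discrepancy theory, arXiv:2609.20785.
\bibitem{SV} G. Smirnov and R. Vershynin, Discrepancy and Fisher information, arXiv:2605.13107.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\end{thebibliography}

\end{document}
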